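# Deception under Gaussian Observation Noise: An Averaging Law for Linear-Cost Defenders and the Value of a Pivotal Insider

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of its deception Stackelberg payoff a defender keeps when an insider and external attackers see its scalar action through a common Gaussian signal and update by Bayes' rule. Suppose first that effort has linear cost, the insider is passive, and the attackers' response rewards the defender with a posterior mean of a concave increasing function of effort. Let $u(x)$ be the gain from committing to $x$. As the noise vanishes, no equilibrium, pure or mixed, gains more than the best running average $\sup_t t^{-1}\int_0^t u$. Conversely, every positive gain below an explicit second bound is attained exactly, at arbitrarily small noise levels. The bounds agree to first order in the gain when the effort cap does not bind. For quadratic $u$, the defender keeps at most three quarters of the value of commitment, and this constant is sharp. We then drop linearity and consider smooth games. If the insider is deceived into switching at the intended action, and its switch punishes the deviations that tempt the defender, then the full payoff is recovered as the noise vanishes. In the microgrid model of Xin, Xu and Hong, the defender's best equilibrium is therefore better with a corruptible insider than with a loyal one.

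**Index Terms.** Three-party game; deception Stackelberg equilibrium; hyper Nash equilibrium; noisy observation; total positivity.

## I. Introduction

A defender benefits from moving first only if its opponents react to what it does. Xin, Xu and Hong [1] study this issue in a security game with a defender, an insider and several attackers, where the defender also manipulates the parameters that the others perceive. Perfect observation leads to the deception Stackelberg equilibrium (DSE), and no observation leads to the hyper Nash equilibrium (HNE). They characterize when the two coincide, and regard such deceptions as robust.

Their motivation is observation error, which lies between these extremes. Moreover, the two equilibria differ whenever commitment has value. One therefore wants to know what the defender keeps when they differ and observation is accurate but imperfect.

Bagwell [2] showed that pure strategies may keep nothing: followers who expect a particular action attribute every surprise to noise. Van Damme and Hurkens [3] showed that, in generic finite games, a mixed equilibrium keeps everything in the limit. For the continuous games studied here, we find a third answer. The maximum of the commitment payoff is replaced, to first order, by an *average*. We also find that the insider, whose set-valued response is a technical obstacle in [1], can recover the loss.

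### A. Contributions

1. **An averaging law (Theorem 3.1).** For linear-cost games with a passive insider (Assumption 3.1), the set $\mathcal L$ of limit equilibrium gains satisfies $[0,A_-]\subseteq\mathcal L\subseteq[0,A]$. Here $A$ is the best running average of $u$. If it is attained at a feasible $t^*$, then $A-A_-\le A^2/(2t^*)$. The upper bound covers all equilibria. The lower bound constructs exact equilibria along a sequence of noise levels.

2. **A sharp constant (Corollary 3.1).** For quadratic $u$ in this class, the retained share of the value of commitment is at most $3/4$. It tends to $3/4$ as the gain becomes small relative to the effort.

3. **Restoration by deception (Theorem 4.1).** Consider a smooth game in which the insider has a single switching point. Suppose the defender is tempted to go below that point, but every lower commitment pays less. Then the payoff at the switching point is attained up to $o(\sigma)$ for every small noise level $\sigma$.

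### B. Related work

Güth, Kirchsteiger and Ritzberger [4] extend [3] to generic finite games with many players. Maggi [5] restores commitment through private information of the leader, of which there is no counterpart here. Commitment can also be fragile for reasons other than ours, such as price-setting suppliers [6] or observation costs [7]. Greinecker, Meier and Podczeck [8] treat a duopoly in which the support of the signal moves with the leader's quantity. Bizzotto, Hinnosaar and Vigier [9] characterize outcomes under partitional observation. In [10], the leader is committed and the follower estimates its strategy from samples. To our knowledge, none of this work quantifies the payoffs of mixed equilibria under Gaussian noise with a continuum of actions.

Our tools are classical. We use total positivity [11], [12] and Sturm's idea of following zeros under the heat flow. The equilibrium construction is modeled on Gaussian quadrature for Chebyshev systems [13] and on Stieltjes' electrostatic description of its nodes. Theorem 4.1 combines rare actions that discipline beliefs, as in [3], with punishment in a Gaussian tail, as in Mirrlees [14].

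## II. Three-Party Deception Game with Noisy Observation

### A. Notation and Preliminaries

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, written $\varphi$ when $\sigma$ is clear. Let $\varepsilon$ be standard normal, with distribution function $\Phi$. For a multiset $\Lambda$ of $n$ reals, $E(\Lambda)$ is the $n$-dimensional solution space of $\prod_{\lambda\in\Lambda}(d/ds-\lambda)f=0$. Zeros are real and counted with multiplicity. We use three standard facts.

- **(F1)** A nonzero $f\in E(\Lambda)$ has at most $n-1$ zeros [11].
- **(F2)** If $f\not\equiv0$ is continuous, grows at most exponentially and has $n$ sign changes, then $f*\varphi_\sigma$ has at most $n$ zeros [11], [12].
- **(F3)** For Lipschitz $g$, $\mathbb E|g(\varepsilon)-\mathbb Eg(\varepsilon)|\le\sqrt{\pi/2}\;\mathbb E|g'(\varepsilon)|$ [15].

### B. Game Model

The players are those of [1]. The defender announces a deception parameter $\theta$, which the followers take to be true. We fix $\theta$ and suppress it.

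The defender chooses $x\in\Omega_x=[x_{\min},x_{\max}]$ and has true utility $U_X(x,y,\boldsymbol z)$. The insider chooses $y$ in a compact interval and has utility $f_2(x)y+f_3(x)$. The attackers choose $\boldsymbol z$ in a compact box, in a concave game with pseudogradient $F(x,y,\boldsymbol z)$.

**Assumption 2.1.** $U_X$, $f_2$ and $F$ are continuous, $U_X$ is concave in $x$, and $F$ is uniformly strongly monotone in $\boldsymbol z$.

Under a belief $\mu$ about $x$, the attackers then have a unique equilibrium $Z(\mu,y)$, which is continuous in $(\mu,y)$. We write $Z(x,y)$ when $\mu=\delta_x$. The strong DSE payoff for the given $\theta$ is the maximum of
$$\hat U(x)=\max\{U_X(x,y,Z(x,y)):\ y\text{ is a best response to }x\}.$$
An HNE is a profile in which all actions are simultaneous best responses.

Now let the defender draw $X$ from a distribution $\pi$. All followers see $S=X+\sigma\varepsilon$, and the attackers also see $y$. Let $\pi_s$ be the posterior given $S=s$.

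**Definition 2.1.** A *$\sigma$-equilibrium* consists of $\pi$ and a measurable rule $y(\cdot)$ such that $y(s)$ maximizes $y\int f_2\,d\pi_s$, and $\pi$ is supported on the maximizers of
$$W(x)=\int U_X\big(x,y(s),Z(\pi_s,y(s))\big)\,\varphi(s-x)\,ds .$$
Its payoff is $\max W$. The set $\mathcal L$ consists of all limits of $\sigma_n$-equilibrium payoffs along sequences $\sigma_n\to0$.

Every HNE gives a $\sigma$-equilibrium for every $\sigma$. We address two problems:

1. How large is $\mathcal L$ when the insider's action does not depend on the signal?
2. Can deception of the insider put the DSE payoff into $\mathcal L$?

## III. The Averaging Law

**Assumption 3.1 (linear cost, passive insider).** We have $x_{\min}=0$, and $f_2$ has no zero, so the insider always plays the same action $y^\circ$. After a positive affine change of $U_X$,
$$U_X(x,y^\circ,Z(\mu,y^\circ))=\frac{\int\psi c\,d\mu}{\int c\,d\mu}-x\qquad\text{for all }x,\mu. \tag{1}$$
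Here $c>0$ is continuous, and $\psi$ is continuous, concave and strictly increasing, with $\psi(0)=0$.

The form (1) arises with $c=1$ when $U_X$ is affine in $(x,\boldsymbol z)$ and decreasing in $x$, and the attackers play a linear-quadratic game with a fixed interaction matrix and interior responses. It also covers the microgrid model of [1] with a loyal insider (Section V).

The unique HNE has $x=0$ and payoff $0$. Commitment to $x$ pays
$$u(x)=\psi(x)-x .$$
Replacing $\pi$ by the normalization of $c\pi$ preserves supports, so we may take $c=1$ in all proofs.

### A. Structure of equilibria

Consider atoms $x_1<\dots<x_k$, positive weights $w_j$ with sum one, and *levels* $\ell_1<\dots<\ell_k$. Let $(X,\ell)=(x_j,\ell_j)$ with probability $w_j$, and put
$$p(s)=\sum_jw_j\varphi(s-x_j),\qquad m(s)=\mathbb E[X\mid S=s],\qquad r(s)=\mathbb E[\ell\mid S=s],$$
$$h(s)=r(s)-s,\qquad H=h*\varphi .$$
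Differentiation gives
$$\sigma^2(\log p)'=m-s,\qquad \sigma^2m'=\operatorname{Var}(X\mid s),\qquad \sigma^2r'=\operatorname{Cov}(X,\ell\mid s)\ge0. \tag{2}$$

**Definition 3.1.** These data form a *chain* if $k\ge2$, $H(x_j)=0$ for all $j$, $H'(x_j)=0$ for $1<j<k$, and $H'(x_k)\ge0$. The chain is *free* if $H'(x_k)=0$.

Every chain satisfies
$$\sum_jw_j(\ell_j-x_j)=\int hp=\sum_jw_jH(x_j)=0. \tag{3}$$

**Lemma 3.1.**

(a) In a chain, $h$ has exactly $2k-1$ zeros $s_1<\dots<s_{2k-1}$, all simple. The function $H$ also has exactly $2k-1$ zeros, and is positive on $(-\infty,x_1)$. Its $(2j-1)$-th zero is $x_j$ for $j<k$. In a free chain this also holds for $j=k$, and $H\le0$ on $[x_1,\infty)$.

(b) Under Assumption 3.1, every $\sigma$-equilibrium with payoff $v>0$ is a chain with $x_1=0$ and $\ell_j=\psi(x_j)-v$. Conversely, every free chain of this form in $\Omega_x$ is a $\sigma$-equilibrium with payoff $v$.

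*Proof.* (a) By (F1), $hp=\sum_jw_j(\ell_j-s)\varphi(s-x_j)$ has at most $2k-1$ zeros. By (F2), so does $H$. Note that $H(x)\to\mp\infty$ as $x\to\pm\infty$.

The atom $x_1$ accounts for one zero of $H$, and every other atom accounts for two. Indeed, either it is a multiple zero, or it is $x_k$ with $H'(x_k)>0$, in which case another zero lies to its right. All the counts are therefore exact, and (a) follows.

(b) In an equilibrium, $W-v$ extends to a real-analytic function on $\mathbb R$ that tends to $-\infty$ at $+\infty$. Hence $\pi$ has finite support, and $W-v=H$ for the stated levels. Optimality gives $H(x_j)=0$ at all atoms, $H'(x_j)=0$ at interior atoms, and $H'(x_j)\ge0$ if $x_j=x_{\max}$.

Each positive atom accounts for two zeros, so $x_1=0$. If $k=1$, then $v=0$. The converse follows from (a). ∎

The next three lemmas are proved in Appendix A.

**Lemma 3.2 (gaps).** In a chain, suppose $x_{i+1}-x_i\ge8\sigma$ and $\ell_i+8\sigma\le q\le\ell_{i+1}-8\sigma$. Then $x_i\le q$. If the chain is free, then also $q\le x_{i+1}$.

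For a given $v$, write
$$T=\psi-v,\qquad d=u-v=T-\mathrm{id}.$$
Consider chains with $\sigma\to0$ in which consecutive atoms converge to $x'<x''$, with $\limsup\ell_i\le T(x')$ and $\liminf\ell_{i+1}\ge T(x'')$. Applying Lemma 3.2 to every $q\in(T(x'),T(x''))$ gives
$$d(x')\ge0,\qquad\text{and, for free chains,}\qquad d(x'')\le0. \tag{4}$$

**Lemma 3.3 (end weights).**

(a) Every chain satisfies $\int h^2p\le\sigma^2w_1$.

(b) Consider a free chain with $\sigma\le1$, with $|x_j|,|\ell_j|\le B$, and with $\Delta=\max_j(x_{j+1}-x_j)$. Write $h_+=\max(h,0)$. Then, for a constant $C_B$ depending only on $B$,
$$\int_{-2B}^\infty h_+^2\,p\le C_B\,w_k\,e^{3B\Delta/\sigma^2}.$$

**Lemma 3.4 (existence).** Under Assumption 3.1, let $0<a<t\le x_{\max}$, with $d<0$ on $[0,a)$ and $d>0$ on $(a,t]$. For every $\sigma_0>0$ there is a free chain with $\sigma\le\sigma_0$, atoms in $[0,t]$ and levels $\ell_j=T(x_j)$, such that $x_1=0$ or $x_k=t$.

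### B. Limit payoffs

Extend $\psi$ as a constant beyond $x_{\max}$, and extend $u=\psi-\mathrm{id}$ accordingly. Define
$$A=\sup_{t>0}\frac1t\int_0^tu,\qquad\qquad A_-=\max_{0\le t\le x_{\max}}\left(\sqrt{t^2+2\int_0^tu}\;-\;t\right).$$

**Theorem 3.1.** Let Assumptions 2.1 and 3.1 hold.

1. Every $v\in\mathcal L$ satisfies $0\le v\le A$.
2. For every $v\in(0,A_-)$, there are arbitrarily small $\sigma$ for which some $\sigma$-equilibrium has payoff exactly $v$.

In particular, $[0,A_-]\subseteq\mathcal L\subseteq[0,A]$. If $A$ is attained at some $t^*\le x_{\max}$, then
$$A-\frac{A^2}{2t^*}\le\max\mathcal L\le A .$$

The proof is in Appendix B, and its idea is as follows. Indifference over an interval requires $r(s)=s$, which is formally solved by a density proportional to $\exp(-\sigma^{-2}\int_0^xd)$. Lemma 3.2 forces a chain to follow this density. Lemma 3.3 forces its two ends to have comparable weights. So $d$ integrates to approximately zero between the ends, and $v$ is approximately an average of $u$.

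If commitment has value, that is, if $\max u>0$, then concavity and $u(0)=0$ give $\frac12\max u\le A<\max u$.

**Corollary 3.1 (three quarters).** Let $u(x)=g\,x(2-x)$ on $[0,2]$, with $0<g\le\frac12$, so that the DSE payoff is $g$. Then
$$\frac{3}{2(1+\sqrt{1+g})}\ \le\ \frac{\max\mathcal L}{g}\ \le\ \frac34 .$$
The lower bound exceeds $2/3$ and tends to $3/4$ as $g\to0$.

*Proof.* On $(0,2]$ the running average is $g(t-t^2/3)$, and beyond $2$ the function $u$ is negative. So $A=3g/4$, attained at $t=3/2$. The same $t$ gives $A_-\ge\frac32(\sqrt{1+g}-1)$. ∎

**Remark 3.1.** Noise can change which deception is best. Suppose two parameters induce $u_1=g\,x(2-x)$ and $u_2=0.9\,g\min(1,10x)$ on $[0,2]$, with $0<g\le0.4$. The DSE selects the first. Under vanishing noise the first yields at most $0.75g$, whereas the second has $A_->0.8g$ (take $t=2$).

## IV. Restoring Commitment through the Insider

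We now drop Assumption 3.1.

**Lemma 4.1.** Let Assumption 2.1 hold, and let $K\subseteq\Omega_x$ be compact and nonempty. Uniformly over all $\pi$ and all best-responding followers,
$$\int_KW\,d\pi\le\pi(K)\max_K\hat U+o(1)\qquad(\sigma\to0).$$
In particular, no element of $\mathcal L$ exceeds $\max\hat U$.

*Proof.* Fix $\gamma>0$. By compactness there is $b>0$ with the following property. If $x\in K$, $\int|x'-x|\,d\mu(x')\le b$, and $y$ is optimal under $\mu$, then $U_X(x,y,Z(\mu,y))\le\max_K\hat U+\gamma$. Moreover,
$$\mathbb E\int|x'-X|\,d\pi_S(x')\le2\,\mathbb E|X-S|\le2\sigma .$$
Markov's inequality completes the proof. ∎

**Definition 4.1.** Let $U_X$ be $C^2$, and let $f_2$ and $F$ be $C^1$. Suppose $f_2$ has exactly one zero $\bar x$, which is interior, and that $f_2'(\bar x)\ne0$. Let $y^-$ and $y^+$ be the insider's responses below and above $\bar x$, and put
$$U^\pm(x)=U_X(x,y^\pm,Z(\bar x,y^\pm)),\qquad \bar v=U^+(\bar x).$$
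The insider is *pivotal at $\bar x$* if

- **(P1)** $(U^+)'(\bar x)<0$, and
- **(P2)** $U_X(x,y^-,Z(x,y^-))<\bar v$ for all $x\le\bar x$.

Condition (P1) says that the defender is tempted to reduce its effort, so the outcome is not an HNE. Condition (P2) compares *commitments* only. It does not require the insider's punishment to deter every deviation by itself.

**Theorem 4.1.** Let Assumption 2.1 hold, and let the insider be pivotal at $\bar x$. For every sufficiently small $\sigma$ there is a $\sigma$-equilibrium with payoff $\bar v+o(\sigma)$, and its distribution $\pi$ converges weakly to $\delta_{\bar x}$. In particular, if $\bar v$ is the strong DSE payoff, then $\max\mathcal L=\bar v$.

The proof is in Appendix C. The main atom of $\pi$ keeps the insider so close to indifference that it responds to the signal. Rare lower actions make the attackers respond to larger deviations.

## V. Application Scenario

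Consider the defense against insider-assisted false data injection in [1, Section V-B], with its default parameters. The salary is $x\in[0,5]$, the leak probability is $y\in[0,1]$, and $f_2(x)=3-\beta x$, where $\beta$ is the announced penalty. Put $c(x)=0.6+0.8x$. Under a belief $\mu$, each of the three attackers plays $(1+y/2)/\int c\,d\mu$, so
$$U_X=L-x-\frac{4.5\,(1+y/2)^2}{\int c\,d\mu}.$$
We measure payoffs from $L-7.5$. Since $\partial U_X/\partial x=-1$, no outcome with $x>0$ is an HNE.

*A loyal insider.* If $y\equiv0$, then Assumption 3.1 holds with $u(x)=7.5-x-4.5/c(x)$. The maximum of $u$ is about $3.507$, attained at $x^\circ\approx1.622$. We have $u(3)=3$, $u<3$ beyond $3$, and
$$\int_0^3(u-3)=9-5.625\ln5<0 .$$
By concavity, $\int_0^t(u-3)<0$ for all $t>0$, so $A<3$. Taking $t=4$ gives $A_->2.26$.

*A corruptible insider.* With $y=1$, every commitment pays less than $1.14$. So the insider is pivotal at $\bar x=3/\beta$, both for the default $\beta=1$ and for $\beta=3/x^\circ\approx1.85$.

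| Insider | DSE payoff | Best limit payoff under noise |
|---|---|---|
| Always loyal | 3.507 | above 2.26, below 3 |
| Corruptible, $\beta=1$ | 3 | 3 |
| Corruptible, $\beta=3/x^\circ$ | 3.507 | 3.507 |

Under perfect observation, the default insider is a liability. Under small Gaussian noise, the defender's best equilibrium is strictly better with that insider than with a loyal one. Moving the insider's switching point to $x^\circ$ by deception recovers the whole value of commitment.

## VI. Conclusion

For linear-cost games with a passive insider, the value of commitment under vanishing Gaussian noise is governed by a running average of the commitment payoff. A pivotal insider restores the full value, although the outcome is not an HNE. Both results concern the set of equilibria, which still contains every HNE.

Two questions remain open. The first is the exact location of $\max\mathcal L$ in $[A_-,A]$. The second is whether the payoffs in Theorem 3.1(2) can be approximated at every small noise level, and not only along a sequence.

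## Appendix A

### Proof of Lemma 3.2

*Step 1: from the atoms to the zeros of $h$.* For $\tau\in(0,1]$, put $\ell_j^\tau=(1-\tau)x_j+\tau\ell_j$ and
$$G_\tau(s)=\frac1\tau\sum_jw_j(\ell_j^\tau-s)\,\varphi_{\sigma\sqrt\tau}(s-x_j)=\sum_jw_j\big[(\ell_j-x_j)\varphi_{\sigma\sqrt\tau}+\sigma^2\varphi'_{\sigma\sqrt\tau}\big](s-x_j).$$
Then $hp=G_1=G_\tau*\varphi_{\sigma\sqrt{1-\tau}}$ for $\tau<1$. By (F1), (F2) and Lemma 3.1, each $G_\tau$ has exactly $2k-1$ zeros, all simple. They move continuously with $\tau$, and $G_\tau'<0$ at the odd-numbered ones.

For fixed small $\delta$ and $\tau\to0$, we have $G_\tau(x_j-\delta)>0>G_\tau(x_j+\delta)$. Hence the $(2j-1)$-th zero tends to $x_j$.

Let $\hat x=(x_i+x_{i+1})/2$ and $q_\tau=(1-\tau)\hat x+\tau q$. Then $\ell_j^\tau-q_\tau\ge8\tau\sigma$ for $j>i$, and $\ell_j^\tau-q_\tau\le-8\tau\sigma$ for $j\le i$. At $s=q_\tau$, the terms of $G_\tau$ with $j>i$ are therefore positive, with logarithmic derivative at least
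$$\frac{x_{i+1}-s}{\tau\sigma^2}-\frac1{8\tau\sigma}.$$
The terms with $j\le i$ are negative, and their absolute values have logarithmic derivative at most
$$\frac{x_i-s}{\tau\sigma^2}+\frac1{8\tau\sigma}.$$
The first bound exceeds the second. So $G_\tau(q_\tau)=0$ implies $G_\tau'(q_\tau)>0$, and no odd-numbered zero meets the path $q_\tau$. It follows that $s_{2i-1}<q<s_{2i+1}$.

*Step 2: from the zeros of $h$ to those of $H$.* Put $H_\tau=h*\varphi_{\sigma\sqrt\tau}$, with $H_0=h$. By (F2) and Lemma 3.1, for $\tau<1$ this function has exactly $2k-1$ zeros, all simple. They lie in $[\ell_1,\ell_k]$ and move continuously. By Hurwitz's theorem and the exact count, they converge to the zeros of $H$, with multiplicity, as $\tau\to1$.

We claim that $H_\tau(q)=0$ implies $H_\tau'(q)>0$. Otherwise $\xi=q+\sigma\sqrt\tau\,\varepsilon$ satisfies $\mathbb Er(\xi)=q$ and $\mathbb Er'(\xi)\le1$. Since $r'\ge0$, (F3) gives $\mathbb E|r(\xi)-q|\le2\sigma$. So $|r(\xi)-q|\le4\sigma$ with probability at least $1/2$.

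At any $s$ with $|r(s)-q|\le4\sigma$, the numbers $x_j-\hat x$ and $\ell_j-r(s)$ have the same sign, and both have modulus at least $4\sigma$. By (2), $r'(s)\ge16$. Thus $\mathbb Er'(\xi)\ge8$, a contradiction.

Hence no odd-numbered zero of $H_\tau$ crosses $q$. Lemma 3.1(a) identifies the limits of the $(2i-1)$-th and $(2i+1)$-th zeros, which gives the result. ∎

### Proof of Lemma 3.3

(a) We have $\int h(s)(s-x_j)\varphi(s-x_j)\,ds=\sigma^2H'(x_j)$, and $H'\ge-1$ by (2). Hence
$$\int h^2p=\sum_jw_j\big[(\ell_j-x_j)H(x_j)-\sigma^2H'(x_j)\big]\le\sigma^2w_1 .$$

(b) We first prove a comparison principle.

**Claim.** Let $\Lambda\le\Lambda'$ entrywise, both of size $n$. If nonzero functions $f\in E(\Lambda)$ and $g\in E(\Lambda')$ vanish at the same $n-1$ distinct points, then $|g/f|$ is nondecreasing.

By (F1), each $n$-dimensional space $E(\cdot)$ contains such a function, unique up to scale and with no further zeros. So $g/f$ is smooth and never zero. It suffices to treat $\Lambda=\Lambda_0\cup\{\lambda\}$ and $\Lambda'=\Lambda_0\cup\{\lambda'\}$ with $\lambda<\lambda'$.

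Suppose $g/f$ has a critical point, with value $\gamma$. Then $g-\gamma f\in E(\Lambda_0\cup\{\lambda,\lambda'\})$ has $n+1$ zeros, so it vanishes identically. This puts $f$ in $E(\Lambda_0)$, contradicting (F1).

Thus $(\log|g/f|)'$ never vanishes. It depends continuously on $(\Lambda_0,\lambda,\lambda')$ in the connected region $\lambda<\lambda'$. It is positive when $\lambda'$ exceeds all the other exponents, since then $|g/f|\to\infty$ at $+\infty$. The claim follows.

Now write $\varphi_j(s)=\varphi(s-x_j)$ and $G=hp$. Choose a nonzero $Q$ that vanishes at $s_1,\dots,s_{2k-2}$ and lies in the span of all the $\varphi_j$ and of the $s\varphi_j$ with $j\ge2$. By (F1), its coefficient of $s\varphi_k$ is nonzero. Normalize this coefficient to $w_k$. Since the chain is free,
$$\int hQ=0. \tag{5}$$

The function $Q_1=G+Q$ vanishes at the same points. It has no $s\varphi_k$ term, and its coefficient of $s\varphi_1$ is $-w_1$. So $\rho=Q/Q_1$ is smooth and never zero, with $\rho(-\infty)=0$. Since $G=Q_1(1-\rho)$, the ratio equals $1$ exactly at $s_{2k-1}$. Thus $0<\rho<1$ to the left of $s_{2k-1}$.

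After multiplication by $\sigma^2$, the exponents of $Q/\varphi$ and $Q_1/\varphi$ are respectively
$$(x_1,x_2,x_2,\dots,x_k,x_k)\qquad\text{and}\qquad(x_1,x_1,\dots,x_{k-1},x_{k-1},x_k).$$
The first list exceeds the second by at most $\Delta$ in each entry. By the claim, $e^{\Delta s/\sigma^2}/\rho$ is nondecreasing. Hence, for $s<s_{2k-1}$,
$$hQ=h^2p\,\frac{\rho}{1-\rho}\ge h^2p\;e^{-\Delta(s_{2k-1}-s)/\sigma^2}. \tag{6}$$

Next put $g=Q/\varphi_k$. By (F1), $g'$ has at most $2k-3$ zeros and $g''$ has at most $2k-4$. Rolle's theorem accounts for all of them. So the last zero of $g'$ precedes $s_{2k-2}$, and beyond that zero $g'$ is monotone, with limit $w_k$. Therefore
$$0\le Q(s)\le w_k(s-s_{2k-2})\,\varphi_k(s)\qquad(s\ge s_{2k-2}).$$
All the $s_j$ lie in $[-B,B]$, and $|h(s)|\le|s|+B$. Thus $\int_{s_{2k-1}}^\infty|hQ|\le C_Bw_k$. Combine this with (5) and (6), noting that $h<0$ beyond $s_{2k-1}$. ∎

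### Proof of Lemma 3.4

*Step 1: choice of $k$.* Consider chains with noise $\sigma_0$, atoms in $[0,t]$ and levels in $[T(0),T(t)]$. Their functions $H$ are entire and uniformly bounded on compact subsets of $\mathbb C$, and they satisfy $H(T(0)-1)\ge1$. Jensen's formula therefore bounds the number of atoms. Fix $k\ge2$ above this bound.

*Step 2: choice of $\sigma_-$.* Call a free chain in $[0,t]$ *confined* if $\ell_j=T(x_j)$ for all $j$, with two permitted exceptions: $\ell_1<T(0)$ when $x_1=0$, and $\ell_k>T(t)$ when $x_k=t$.

For small $\sigma$, no confined chain with $k$ atoms has $x_1=0$ or $x_k=t$. Indeed, along a sequence of such chains with $\sigma\to0$, (4) and the signs of $d$ force all gaps to tend to zero. Since $k$ is fixed, along a subsequence all atoms tend to $0$ or all tend to $t$. Then $\ell_j<x_j$ for all $j$, or $\ell_j>x_j$ for all $j$. Both contradict (3). Fix such a small $\sigma_-<\sigma_0$.

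*Step 3: an orthogonal function.* Let $\mathcal K$ be the compact convex set of triples $(x,w,\sigma)$ with $0\le x_1\le\dots\le x_k\le t$, with $w$ a probability vector, and with $\sigma\in[\sigma_-,\sigma_0]$. For a real polynomial $P$ of degree below $2k$, put
$$G_P(s)=\frac{\varphi(s)}{2\pi i}\oint\frac{e^{\zeta s/\sigma^2}P(\zeta)}{\prod_j(\zeta-x_j)^2}\,d\zeta ,$$
where the contour surrounds $[0,t]$. The map $P\mapsto G_P$ is a linear bijection onto $\varphi\cdot E(\Lambda)$, where $\Lambda$ lists each $x_j/\sigma^2$ twice. Imposing $P(x_j)=0$ removes one copy of $x_j/\sigma^2$.

Let $P$ minimize $\int G_P^2/p$ subject to $P(x_1)=1$. The minimizer is unique and continuous on $\mathcal K$. The first-order conditions say that $(G_P/p)*\varphi$ vanishes, with multiplicity, on the list
$$x_1,\ x_2,x_2,\ \dots,\ x_k,x_k. \tag{7}$$
By (F2), $G_P$ has at least $2k-1$ sign changes. By (F1), $P(x_j)\ne0$ for every $j$. The set $\mathcal K$ is connected and contains points with $x_1=\dots=x_k$, so $P(x_j)>0$ throughout. In particular, $P'(x_j)/P(x_j)$ is bounded on $\mathcal K$.

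For distinct atoms, the residue theorem shows that $G_P$ is a negative multiple of $\sum_j\hat w_j(\ell_j-s)\varphi(s-x_j)$. Here $\hat w$ is a strictly positive probability vector, continuous in $(x,w,\sigma)$, and
$$\ell_j=2\sigma^2\sum_{i\ne j}\frac1{x_j-x_i}-\sigma^2\frac{P'(x_j)}{P(x_j)}. \tag{8}$$

*Step 4: a fixed point.* Restrict $\mathcal K$ by requiring all gaps to be at least $\delta$, where $0<\delta<t/(k+1)$. Put
$$e_j=\ell_j-T(x_j),\qquad \kappa=\min\{\ell_1-T(0),\ T(t)-\ell_k\}.$$
By Brouwer's theorem, the map
$$(x,w,\sigma)\mapsto\big(\operatorname{Proj}(x+e),\ \hat w,\ \operatorname{Proj}(\sigma+\kappa)\big)$$
has a fixed point, where each projection is onto the corresponding feasible set. At this point $w=\hat w$ and $e_j=\lambda_j-\lambda_{j-1}$. Here $\lambda_0,\dots,\lambda_k\ge0$ are the multipliers of $x_1\ge0$, of the $k-1$ gap constraints, and of $x_k\le t$, in that order.

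We show that no gap constraint binds when $\delta$ is small. The atoms cut $[0,t]$ into $k+1$ pieces, numbered $0,\dots,k$. Some piece $n$ has length at least $t/(k+1)$, so $\lambda_n=0$. Suppose $x_{j+1}-x_j=\delta$ with $j<n$. Then
$$\sum_{j<i\le n}e_i=-\lambda_j\le0 .$$
Now sum (8) over the same block. Interactions inside the block cancel, those with lower atoms are positive, and those with higher atoms are bounded. The sum is therefore at least $2\sigma_-^2/\delta-C$, with $C$ independent of $\delta$. This is a contradiction for small $\delta$. The case $j>n$ is symmetric.

Thus $e_1=-\lambda_0$, $e_k=\lambda_k$, and all other $e_j$ vanish. The levels are increasing, and by (7) the fixed point is a confined free chain.

If $\kappa>0$, then $\sigma=\sigma_0$, which Step 1 excludes. If $\kappa<0$, then $\sigma=\sigma_-$ and an end atom equals $0$ or $t$, which Step 2 excludes. So $\kappa=0$. This forces $\lambda_0=\lambda_k=0$, and $x_1=0$ or $x_k=t$. ∎

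## Appendix B

### Proof of Theorem 3.1

*Limits of chains.* Consider chains in $\Omega_x$ with $\sigma\to0$ and levels $\psi(x_j)-v_\sigma$, where $v_\sigma\to v>0$. Write $\alpha\preceq\beta$ if $\limsup\sigma^2\log(\alpha/\beta)\le0$.

By Helly's theorem, along a subsequence the monotone functions $r$ and $m$ converge pointwise to functions $\bar r$ and $\bar m$. By (2), $\int\operatorname{Var}(X\mid s)\,ds\le\sigma^2x_{\max}$. Since $\psi$ is uniformly continuous, this gives $\bar r=T(\bar m)$ almost everywhere. Also by (2),
$$\sigma^2\log\frac{p(s'')}{p(s')}\to\int_{s'}^{s''}(\bar m(s)-s)\,ds. \tag{9}$$

We use two observations about continuity points of $\bar r$.

- **(O1)** If $s$ is a continuity point and $s_\sigma\to s$, then $H(s_\sigma)\to\bar r(s)-s$. Hence $\bar r=\mathrm{id}$ almost everywhere on any interval in which the atoms become dense.
- **(O2)** If continuity points with $\bar r(s)\ne s$ accumulate at $s^*$, then $p(s^*)\preceq\int_Ih^2p$ for every neighborhood $I$ of $s^*$. If $\bar r(s)>s$ at those points, then $h$ may be replaced by $h_+$.

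For (O2), monotonicity of $r$ keeps $h$ away from zero on a neighborhood of each such point. Moreover, $\sigma^2\log p$ is locally Lipschitz, uniformly in $\sigma$.

Finally, for $s\in[-v,T(x_{\max})]$ define
$$J(s)=-\frac{v^2}2+\int_{-v}^s\big(T^{-1}(s')-s'\big)\,ds' .$$
The formula for the integral of an inverse function gives, for $x\in\Omega_x$,
$$J(T(x))=-\int_0^xd-\frac{d(x)^2}{2},\qquad J'(T(x))=-d(x). \tag{10}$$

*Part 1.* Every equilibrium payoff is at least $W(0)\ge0$. Let equilibrium payoffs converge to $v>0$. By Lemma 3.1, the equilibria are chains with $x_1=0$.

By (3) and concavity, the set $\{x\ge0:d(x)\ge0\}$ is an interval $[a,b]$ with $0<a\le x_{\max}$, and $\liminf x_k\ge a$. By (4), the atoms become dense in $[0,a]$. So $\bar r=\mathrm{id}$ almost everywhere on $[0,a]$. Since $H>0$ on $(-\infty,0)$, we also have $\bar r\ge\mathrm{id}$ almost everywhere there.

Let $s^*$ be the largest number such that $\bar r=\mathrm{id}$ almost everywhere on $[0,s^*]$. Then $a\le s^*\le T(x_{\max})$. By (O2), Lemma 3.3(a) and the inequality $w_1\varphi(v)\le p(-v)$,
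$$p(s^*)\preceq w_1\preceq p(-v)\,e^{v^2/(2\sigma^2)} .$$
On $[-v,s^*]$ we have $\bar m\ge T^{-1}$ almost everywhere. Hence (9) gives $J(s^*)-J(-v)\le v^2/2$, that is, $J(s^*)\le0$.

By (10), the minimum of $J$ on $[a,T(x_{\max})]$ is $J(b)=-\int_0^bd$. This also holds when $b>x_{\max}$, because then $b=T(x_{\max})$ and $\int_{x_{\max}}^bd=d(x_{\max})^2/2$. Therefore $\int_0^bd\ge0$, and
$$v\le\frac1b\int_0^bu\le A .$$

*Part 2.* The inequality $0<v<A_-$ gives some $t\le x_{\max}$ with
$$\int_0^td>\frac{v^2}{2}. \tag{11}$$
Let $a$ be the first zero of $d$. By concavity, after decreasing $t$ if necessary, we may keep (11) and assume $d>0$ on $(a,t]$.

Lemma 3.4 supplies free chains with arbitrarily small $\sigma$. Those with $x_1=0$ are equilibria with payoff $v$, by Lemma 3.1(b). It remains to exclude a sequence of such chains with $\sigma\to0$ and $x_k=t$.

Along a subsequence, $x_1\to\alpha$, and $\alpha\le a$ by (3). By (4), the largest gap $\Delta$ tends to zero. By (O1) and Lemma 3.1(a), almost everywhere we have
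$$\bar r\ge\mathrm{id}\ \text{ on }(-\infty,\alpha),\qquad \bar r=\mathrm{id}\ \text{ on }[\alpha,t],\qquad \bar r\le\mathrm{id}\ \text{ on }(t,\infty).$$

Let $s_*$ be the smallest number such that $\bar r=\mathrm{id}$ almost everywhere on $[s_*,t]$. Then $-v\le s_*\le\alpha\le a$. By (O2), Lemma 3.3(b) and the inequality $w_k\varphi(d(t))\le p(T(t))$,
$$p(s_*)\preceq w_k\preceq p(T(t))\,e^{d(t)^2/(2\sigma^2)} .$$
On $[s_*,T(t)]$ we have $\bar m\le T^{-1}$ almost everywhere. Also, $J$ is increasing on $[-v,a]$. So (9) and (10) give
$$0\le\frac{d(t)^2}{2}+J(T(t))-J(s_*)\le-\int_0^td+\frac{v^2}{2},$$
which contradicts (11).

The remaining statements follow because $\mathcal L$ is closed and contains $0$, and because $\sqrt{t^2+2tA}-t\ge A-A^2/(2t)$. ∎

## Appendix C

### Proof of Theorem 4.1

Translate so that $\bar x=0$. Let $f=\pm f_2$ have the sign of $x$, and put $D=U^+-U^-$. By (P2), $D(0)>0$. Fix $\eta>0$ so small that $[-\eta,\eta]\subset\Omega_x$ and the following hold for $|x|\le\eta$:

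- $D(x)>0$ and $(U^+)'(x)<0$;
- $U^+(x)-D(x)/2\le\bar v-D(0)/4$;
- $U_X(x,y^-,Z(\mu,y^-))\le\bar v-D(0)/2$ whenever $\int|x'|\,d\mu(x')\le4\eta$.

Below, *negligible* means $O(e^{-\gamma/\sigma^2})$ for some fixed $\gamma>0$.

*Step 1: a family of strategies.* Let $K=[x_{\min},-\eta]$. Let $\mathcal M$ be the weakly compact set of nonnegative measures on $K$ with mass at most one. For $\bar s\in[-\sqrt\sigma,0]$ and $\nu\in\mathcal M$, define $\xi\in[0,\sigma^2]$ by
$$f(\xi)\,\varphi(\bar s-\xi)=\int|f(x)|\,\varphi(\bar s-x)\,d\nu(x).$$
Divide both sides by $\varphi(\bar s)$. The right side is then negligible. The left side vanishes at $0$ and has derivative $f'(0)+o(1)$ on $[0,\sigma^2]$. So $\xi$ is well defined, continuous in $(\bar s,\nu)$, and negligible.

Let $\pi$ be the normalization of $\delta_\xi+\nu$. The posterior mean of $f$ has the sign of
$$f(\xi)-\int|f(x)|\,\frac{\varphi(s-x)}{\varphi(s-\xi)}\,d\nu(x).$$
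This expression is nondecreasing in $s$ and vanishes at $\bar s$. It is therefore optimal for the insider to play $y^+$ when $s\ge\bar s$ and $y^-$ otherwise. The resulting $W$ and $W'$ are jointly continuous in $(x,\bar s,\nu)$.

*Step 2: the payoff near zero.* For $s\ge-\eta/3$, the posterior mass of $K$ is negligible. Strong monotonicity gives $\|Z(\mu,y)-Z(0,y)\|\le C\int|x'|\,d\mu(x')$. Put $\omega=(x-\bar s)/\sigma$. Then, uniformly in $x\ge-\eta/4$ and in $(\bar s,\nu)$,
$$W(x)=U^+(x)-D(x)\,\Phi(-\omega)+R(x), \tag{12}$$
where $R$ and $R'$ are negligible and $R''=o(1)$. Thus
$$W'=(U^+)'-D'\,\Phi(-\omega)+D\,\frac{\varphi_1(\omega)}\sigma+R',$$
$$W''=O(1)+2D'\,\frac{\varphi_1(\omega)}\sigma-D\,\frac{\omega\,\varphi_1(\omega)}{\sigma^2}.$$

At a critical point of $W$ in $[\bar s,\eta/4]$, the quantity $\varphi_1(\omega)/\sigma$ is bounded, so $\omega\to\infty$. By the choice of $\eta$, this quantity is then also bounded away from zero. Hence $W''<0$ at every such point. There is consequently at most one, and it maximizes $W$ on $[\bar s,\eta/4]$.

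*Step 3: a fixed point.* Consider the correspondence
$$(\bar s,\nu)\mapsto\Big\{\operatorname{Proj}_{[-\sqrt\sigma,0]}\big(\bar s-W'(\xi)\big)\Big\}\times\operatorname*{argmax}_{\nu'\in\mathcal M}\int\big(W-W(\xi)\big)\,d\nu' .$$
It has a closed graph and nonempty convex values, so it has a fixed point by the Kakutani–Fan–Glicksberg theorem.

By Step 2, $W'(\xi)>0$ when $\bar s=0$, and $W'(\xi)<0$ when $\bar s=-\sqrt\sigma$. Hence $W'(\xi)=0$ at the fixed point. At $x=\xi$ we then have $\Phi(-\omega)\le\varphi_1(\omega)/\omega=o(\sigma)$. So (12) gives
$$v:=W(\xi)=\bar v+o(\sigma).$$

*Step 4: global optimality.* We check that $W\le v$ on each part of $\Omega_x$.

- On $[\bar s,\eta/4]$, this is Step 2.
- On $[\eta/4,x_{\max}]$, (12) and concavity give $W\le U^+(\eta/4)+o(1)<v$.
- On $[-\eta/4,\bar s]$, we have $\Phi(-\omega)\ge1/2$, so $W\le\bar v-D(0)/4+o(1)<v$.
- On $[-\eta,-\eta/4]$, the signal lies in $[-5\eta/4,-\eta/8]$ with probability $1-o(1)$. For such signals the insider plays $y^-$, and the posterior mass below $-3\eta$ is at most $\varphi(7\eta/4)/\varphi(5\eta/4+\xi)=o(1)$. So $W\le\bar v-D(0)/2+o(1)<v$.
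- Suppose $\max_KW>v$. Then $\nu$ has mass one and is supported on the maximizers of $W$ in $K$. So $\pi(K)=1/2$, and Lemma 4.1 gives $v\le\max_K\hat U+o(1)$. This contradicts (P2).

Thus $W\le v$ everywhere. Since $\nu'=0$ is feasible, $\int(W-v)\,d\nu\ge0$, so $W=v$ on the support of $\nu$. The fixed point is therefore a $\sigma$-equilibrium with payoff $v$.

Applying Lemma 4.1 once more gives $\pi(K)\to0$, and hence $\pi\to\delta_0$. The last assertion of the theorem follows from Lemma 4.1 with $K=\Omega_x$. ∎
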